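# Subtractive Gaussian Mixtures in High Dimensions: Separation and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared mixtures can subtract probability density, and their standard illustration is a ring made of two Gaussians. The known exponential separations between squared and monotonic circuits, however, concern discrete variables and exact representation. We prove that the ring itself yields an exponential separation from additive mixtures, even under approximation. For large $d$, it is at total variation distance above $0.1$ from every additive mixture of $1.05^d$ Gaussians on $\mathbb R^d$ with arbitrary covariances. We then determine how far this can be pushed. As $d\to\infty$, replacing a squared mixture of $K$ Gaussians by an additive one with small error $\varepsilon$ takes $b^d$ components in the worst case, where $b=\Theta(K^{1/4}\varepsilon^{-1/6})$. The upper bound holds for all spherical components, and for arbitrary components whenever the weights stay bounded as $d$ grows.

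## 1 Introduction

A Gaussian mixture model (GMM) with $N$ components is a density

$$q(x)=\sum\nolimits_{i=1}^N \pi_i\,\mathcal N(x;\mu_i,\Sigma_i),\qquad \pi_i\ge0,\quad \sum\nolimits_i\pi_i=1 .$$

GMMs approximate every density, but they do so only by adding mass. Loconte et al. (2024) remove this restriction by squaring a linear combination with real weights. They motivate this with a ring, which takes two components when one can be subtracted from the other, and visibly more when it cannot.

Their separation theorem concerns a different object. It shows that structured-decomposable monotonic probabilistic circuits (PCs) need exponential size to compute a unique disjointness function exactly. Gonçalves & Zuidberg Dos Martires (2026) extend this to all decomposable monotonic PCs. These results use Boolean variables and a number of squared components that grows with the dimension. They do not cover approximation, or additive components with full covariance matrices.

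In this paper we return to the ring and ask *how many additive Gaussians $K$ subtractive ones are worth in high dimensions*.

**Contributions.** **i)** For radial squared mixtures, we find the exact limiting error of the best GMM with $b^d$ components (Sec. 3). **ii)** We deduce that two squared components already give an exponential separation at constant error (Sec. 3.1). **iii)** We construct squared mixtures of $K$ Gaussians that force $b=\Omega(K^{1/4}\varepsilon^{-1/6})$, and others that are nearly singular to every GMM with $b\ll K^{1/4}$ (Sec. 4). Finally, **iv)** we prove a matching upper bound (Sec. 4.1).

## 2 Squared Gaussian Mixtures in Growing Dimension

We write $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$, $\varphi=\varphi_1$, and $n_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. Let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and set

$$e_N(p)=\inf\{\mathrm{TV}(p,q): q\text{ is a GMM with at most }N\text{ components}\},\qquad N_\varepsilon(p)=\min\{N:e_N(p)\le\varepsilon\}.$$

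The means and positive definite covariances of $q$ are unrestricted. All limits are taken as $d\to\infty$ with the other parameters fixed. The constants $c,C,\varepsilon_0>0$ in the theorems are absolute.

The square root of a Gaussian density is a multiple of another one. We can therefore write every squared Gaussian mixture in terms of components of unit $L^2$ norm.

**Definition 1 ($K$-family).** A *$K$-family* is a sequence of probability densities

$$p_d=\Big(\sum\nolimits_{k=1}^K w_{d,k}\sqrt{\gamma_{d,k}}\Big)^2\quad\text{on }\mathbb R^d,$$

where the $\gamma_{d,k}$ are Gaussian densities and $w_{d,k}\in\mathbb R$. It is *bounded* if $\sup_{d,k}|w_{d,k}|<\infty$. It is *spherical* if every covariance is a multiple of the identity.

**Radial families.** Let $T(x)=(|x|^2-d)/\sqrt{2d}$. Under $\varphi_d$, this statistic converges in law to $\mathcal N(0,1)$, and $\mathbb Ee^{aT}\to e^{a^2/2}$ for every $a$. A nonzero exponential sum $g(t)=\sum_{k=1}^Kv_ke^{a_kt}$ with real $v_k,a_k$ defines the *radial family*

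$$p_d(x)\propto\varphi_d(x)\,g(T(x))^2,\qquad\text{with }\textit{profile}\quad F(t)\propto\varphi(t)\,g(t)^2 .$$

For large $d$, each $\varphi_de^{2a_kT}$ is a bounded multiple of a centered spherical Gaussian. Hence radial families are bounded and spherical. The profile is the limiting density of $T$ under $p_d$.

**The ring.** The choice $g(t)=\sinh(t/10)$ gives the squared difference of two concentric Gaussians. It vanishes on the sphere $|x|^2=d$, and we call it the *ring*.

## 3 Approximating Radial Mixtures

A component with variance $\sigma<1$ per coordinate covers roughly a fraction $\sigma^{d/2}$ of the typical set of $\varphi_d$. A budget of $b^d$ components thus allows $\sigma=b^{-2}$. Flattening a component along its radial direction costs almost nothing. The remaining directions still make $T$ fluctuate with standard deviation $\sigma$, so the GMM can only produce a blurred profile.

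**Definition 2 (Blurring error).** For a density $F$ on $\mathbb R$, let

$$\mathcal E(F,\sigma)=\inf\nolimits_\nu\mathrm{TV}(F,\nu*n_\sigma),$$

where $\nu$ ranges over all probability measures on $\mathbb R$.

No choice of covariances avoids this blur, and it is the only obstruction.

**Theorem 1 (Exact limiting error).** Let $(p_d)$ be a radial family with profile $F$, and let $b\ge1$.

1. If $\limsup N_d^{1/d}\le b$, then $\liminf e_{N_d}(p_d)\ge\mathcal E(F,b^{-2})$.
2. If $N_d^{1/d}\to b>1$, then $e_{N_d}(p_d)\to\mathcal E(F,b^{-2})$.

We prove this in Apps. B.1–B.3.

### 3.1 Exponential separation with two components

A blurred profile cannot vanish, whereas the profile of the ring does.

**Theorem 2 (Expressive efficiency of the ring).** For all large $d$, every GMM with at most $1.05^d$ components is at total variation distance more than $0.1$ from the ring.

See App. B.3 for the proof. Two components are the fewest possible, since the square of one Gaussian is a Gaussian.

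## 4 Expressiveness of $K$ Components and Relationship to Other Models

With $K$ components, a profile can oscillate at frequency $\sqrt K$. Blurring at scale $\sigma$ fills in its double zeros and causes an error of order $(\sigma\sqrt K)^3$. Setting $\sigma=b^{-2}$ leads to the following bound.

**Theorem 3 (Lower bound).** For every $K\ge2$ there is a radial $K$-family such that, for all $0<\varepsilon\le\varepsilon_0$,

$$\liminf N_\varepsilon(p_d)^{1/d}\ge c\,K^{1/4}\varepsilon^{-1/6}.$$

A profile can also concentrate on an interval of length about $1/\sqrt K$. This pushes the error toward its maximum and opens a gap in log-likelihood.

**Theorem 4 (Nearly maximal error).** For every $K\ge2$ there is a radial $K$-family such that, for every $b\ge1$ and all GMMs $q_d$ with at most $b^d$ components,

$$\liminf\mathrm{TV}(p_d,q_d)\ge1-\frac{Cb}{K^{1/4}},\qquad \liminf\mathrm{KL}(p_d\,\|\,q_d)\ge\frac12\log\frac K{b^4}-C .$$

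We prove both in App. B.4.

### 4.1 Optimality of the separation

Our examples use only concentric spherical Gaussians. One might expect a larger separation from components with different means and orientations. The next theorem shows that, with bounded weights, they improve the base by at most a constant factor.

**Theorem 5 (Upper bound).** Every $K$-family that is bounded or spherical satisfies, for all $0<\varepsilon<1$,

$$\limsup N_\varepsilon(p_d)^{1/d}\le C\,K^{1/4}\varepsilon^{-1/6}.$$

The constant does not depend on the bound on the weights. We prove this in Apps. B.5–B.7. The log-ratios of the components are quadratic polynomials, and we split each into a part on few coordinates and an asymptotically Gaussian part. The first part costs only a factor $e^{o(d)}$. We control the second by a Bernstein inequality for sums of $K$ translated Gaussians.

**Positive semi-definite (PSD) models.** A PSD model over $K$ functions is an additive mixture of at most $K$ squared mixtures of those functions (Loconte et al., 2024, Prop. 2). Thm. 5 therefore also covers PSD models over $K$ spherical Gaussians with arbitrary bandwidths.

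**Deep monotonic PCs.** A smooth and decomposable monotonic PC with $n$ univariate Gaussian inputs per variable expands into a GMM with at most $n^d$ components. Thm. 1 and Eq. (3) below show that its limiting error on the ring is at least $c\,n^{-6}$, however many sum and product units it has.

## 5 Discussion & Conclusion

We have shown that the ring separates subtractive from additive Gaussian mixtures exponentially. At any fixed small error, $K$ squared Gaussians are worth $(\Theta(K))^{d/4}$ additive ones in the worst case.

Three restrictions remain. Our statements fix $K$ and $\varepsilon$ before letting $d$ grow. Our lower bounds count mixture components, so they do not imply exponential size for deep circuits. Finally, Thm. 5 leaves open the case of non-spherical components whose weights diverge with $d$.

## References

- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
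- D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.
- A. De, I. Diakonikolas and R. Servedio. Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. *CCC*, 2014.
- W. Erb, T. Hangelbroek and A. Ron. Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319, 2019.
- T. Erdélyi. Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.*, 2006.
- J. R. L. Gonçalves and P. Zuidberg Dos Martires. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.
- J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. *NeurIPS*, 2025.
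- L. Loconte, A. M. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis and A. Vergari. Subtractive mixture models via squaring: Representation and learning. *ICLR*, 2024.
- L. Loconte, S. Mengel and A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
- A. Rudi and C. Ciliberto. PSD representations for effective probability models. *NeurIPS*, 2021.
- B. Wang and G. Van den Broeck. On the relationship between monotone and squared probabilistic circuits. *AAAI*, 2025.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## A Background

Throughout, $\xi,\xi',\xi''$ denote independent standard Gaussian variables or vectors. All asymptotic arguments apply equally along subsequences of dimensions.

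**Fact A.1 (Quadratic forms).** If $V,W$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $B,B'$ are symmetric, then $\mathrm{Cov}(V^\top BV,W^\top B'W)=2\rho^2\,\mathrm{tr}(BB')$. A fixed number of centered quadratic forms in a standard Gaussian vector converge jointly to a Gaussian if their covariances converge and their operator norms tend to zero.

The second claim follows by diagonalizing each linear combination and applying Lyapunov's central limit theorem.

**Fact A.2 (Affinity).** Let $\gamma=\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i$. Its *affinity* with $\varphi_d$ is

$$\int\sqrt{\gamma\varphi_d}=\prod\nolimits_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big(-\tfrac14\mu^\top(I+\Sigma)^{-1}\mu\Big).$$

If this is at least $\alpha>0$, then $\max_i\lambda_i^{\pm1}$, $\sum_i(\lambda_i-1)^2$ and $|\mu|$ are bounded in terms of $\alpha$ alone. Let $Y=\log(\gamma/\varphi_d)$. Gaussian integration then bounds $\mathbb E_{\varphi_d}Y^2$ and $\mathbb E_{\varphi_d}e^{(1+\eta)Y}$ in terms of $\alpha$, for some $\eta=\eta(\alpha)>0$.

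**Theorem A.3 (Nazarov, 1993).** Let $P(r)=\sum_{k=1}^Kv_ke^{i\lambda_kr}$ with real $\lambda_k$. For every interval $I$ and every $E\subseteq I$ of positive measure,

$$\sup\nolimits_I|P|\le(C|I|/|E|)^{K-1}\sup\nolimits_E|P|,$$

where $C$ is absolute.

## B Proofs

### B.1 Additive mixtures blur the radius

**Lemma B.1.** Let $q_d$ be GMMs with $N_d$ components, where $\limsup N_d^{1/d}\le b$, and let $0<\sigma<b^{-2}$. There are sets $\mathcal B_d$ with $\varphi_d(\mathcal B_d)\to0$ such that every bounded Lipschitz function $k\ge0$ satisfies

$$\limsup\int_{\mathcal B_d^c}k(T)\,q_d\ \le\ \sup_{y\in\mathbb R}\mathbb E\,k(y+\sigma\xi).$$

*Proof.* Call a component $\mathcal N(\mu,\Sigma)$ *narrow* if its eigenvalues satisfy $\sum_i\min(\lambda_i,d^{1/4})^2<\sigma^2d$, and *wide* otherwise. Let $X$ be drawn from the component. All estimates below are uniform over components.

**Narrow components.** Fix $\sigma'\in(\sigma,b^{-2})$. Let $\Pi$ project onto the eigenvectors with $\lambda_i\le d^{1/4}$. Its rank $n$ is at least $d-\sqrt d$. The variable $|\Pi(X-\mu)|^2$ has variance at most $2d$ and, by Cauchy–Schwarz, mean at most $\sigma d$. So the component has mass $1-O(1/d)$ on the cylinder $\{|\Pi(x-\mu)|^2\le\sigma'd\}$.

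On the shell $\Omega=\{|T|\le d^{1/4}\}$ we have $|x|\le2\sqrt d$ and $\varphi_d\le(2\pi e)^{-d/2}e^{o(d)}$. The cylinder meets $\Omega$ in a set of volume at most

$$(2\pi e\sigma'd/n)^{n/2}\,(4\sqrt d)^{d-n}=(2\pi e\sigma')^{d/2}e^{o(d)}.$$

Let $\mathcal B_d$ be the union of $\Omega^c$ and the cylinders of all narrow components. Then

$$\varphi_d(\mathcal B_d)\le d^{-1/2}+(b^2\sigma')^{d/2}e^{o(d)}\to0,$$

and the narrow components have total mass $O(1/d)$ outside $\mathcal B_d$.

**Wide components.** Choose $0\le\kappa_i\le\min(\lambda_i,d^{1/4})$ with $\sum_i\kappa_i^2=\sigma^2d$. Let $D$ have eigenvalues $\kappa_i$ in the eigenbasis of $\Sigma$. Write $X=X_0+D^{1/2}W$, where $W$ is standard Gaussian and independent of $X_0\sim\mathcal N(\mu,\Sigma-D)$.

Let $\theta$ be the direction of $D^{1/2}X_0$, chosen arbitrarily if this vector is zero. With $\zeta=\langle\theta,W\rangle$,

$$|X|^2=|X_0|^2+2|D^{1/2}X_0|\,\zeta+W^\top DW .$$

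Put $W'=W+(\xi'-\zeta)\theta$ for a fresh standard Gaussian $\xi'$. Then $W'$ is standard Gaussian and independent of $(X_0,\zeta)$. Moreover,

$$W^\top DW-W'^\top DW'=(\zeta^2-\xi'^2)\,\theta^\top D\theta+2(\zeta-\xi')\,\theta^\top D(W-\zeta\theta)$$

has $L^1$ norm $O(d^{1/4})$. Hence $T(X)=R+R'$ up to an $L^1$ error $O(d^{-1/4})$, where $R$ is a function of $(X_0,\zeta)$ and

$$R'=(W'^\top DW'-\mathrm{tr}D)/\sqrt{2d}.$$

The variable $R'$ is independent of $R$, and it tends to $\mathcal N(0,\sigma^2)$ by Fact A.1. Conditioning on $R$ gives $\mathbb Ek(T(X))\le\sup_y\mathbb Ek(y+\sigma\xi)+o(1)$. Averaging over the components proves the lemma. ∎

### B.2 Every blurred profile can be realized

We state the construction in the generality needed for Thm. 5. Fix integers $n,m\ge0$. Split $X\sim\varphi_d$ as $(U,V)$, with $U\in\mathbb R^r$ and $r\le\sqrt d$. Assume the following.

- **(a)** $S_d=S_d(U)\in\mathbb R^n$ consists of polynomials of degree at most two with bounded second moments, and it converges in law to some $S$.
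- **(b)** $T_d=T_d(V)=(V^\top B_jV-\mathrm{tr}B_j)_{j\le m}$, where $\|B_j\|_{\rm op}\to0$ and $\mathrm{Cov}(T_d)\to I_m$.
- **(c)** The variables $f_d(X)\ge0$ are uniformly integrable, and $f_d(X)-f(S_d,T_d)\to0$ in probability for a continuous function $f$.

**Lemma B.2.** Let $0<\sigma<1$ and $\delta>0$. Let $G\ge0$ be measurable with $\mathbb E\int G(S,z)\,dz<\infty$. For large $d$, there is a non-negative combination $q_d$ of at most $\sigma^{-d/2}e^{o(d)}$ Gaussians such that

$$\|\varphi_df_d-q_d\|_1\le\mathbb E\,\big\|f(S,\cdot)\varphi_m-G(S,\cdot)*n_\sigma\big\|_1+\delta,\qquad\Big|\int q_d-\mathbb E\!\int G(S,z)\,dz\Big|\le\delta .$$

*Proof.* At a cost of $\delta/2$ in both bounds, density in $L^1$ lets us assume $G(s,z)=H(s,z)\,n_{\sqrt{1-\sigma^2}}(z)$, with $H\ge0$ Lipschitz and compactly supported. Bayes' rule gives $G(s,\cdot)*n_\sigma=\tilde f(s,\cdot)\varphi_m$, where

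$$\tilde f(s,t)=\mathbb E\,H\big(s,(1-\sigma^2)t+\sigma\sqrt{1-\sigma^2}\,\xi'\big)$$

is bounded and continuous. By (a)–(c),

$$\mathbb E|f_d(X)-\tilde f(S_d,T_d)|\to\mathbb E\big\|f(S,\cdot)\varphi_m-G(S,\cdot)*n_\sigma\big\|_1,\qquad \mathbb E\tilde f(S_d,T_d)\to\mathbb E\!\int G(S,z)\,dz .$$

It therefore suffices to approximate $\varphi_d\,\tilde f(S_d,T_d)$ with $L^1$ error $o(1)$.

**A continuous mixture.** Let $V'$ be an independent copy of $V$, and define

$$Z=\sqrt{1-\sigma}\,V+\sqrt\sigma\,V',\qquad W=\sqrt\sigma\,V-\sqrt{1-\sigma}\,V',\qquad M=T_d(V)-\sigma T_d(W).$$

Since $\sqrt\sigma\,W=V-\sqrt{1-\sigma}\,Z$, the terms of $M$ that are quadratic in $V$ cancel. Thus $M=M(V,Z)$ is *affine in $V$ for fixed $Z$*.

Construct $W^*,M^*$ from the same $V$ and a second independent copy. By Fact A.1, the triple $(T_d(V),T_d(W),T_d(W^*))$ is asymptotically Gaussian. Its first entry has limiting cross-covariance $\sigma I$ with each of the others, and these two have limiting cross-covariance $\sigma^2I$. Hence $(S_d,T_d,M,M^*)$ converges in law to

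$$\big(S,\ \xi,\ (1-\sigma^2)\xi+\sigma\sqrt{1-\sigma^2}\,\xi',\ (1-\sigma^2)\xi+\sigma\sqrt{1-\sigma^2}\,\xi''\big),$$

with $S$ independent of the rest. Let $h_d(X)=\mathbb E[H(S_d,M)\mid X]$, and abbreviate $\tilde f=\tilde f(S_d,T_d)$. As $M$ and $M^*$ are conditionally independent given $X$,

$$\mathbb E(h_d-\tilde f)^2=\mathbb E\big[(H(S_d,M)-\tilde f)(H(S_d,M^*)-\tilde f)\big]\to0 .$$

Let $\gamma_Z$ be the Gaussian density of $X$ given $Z$. It remains to approximate

$$\varphi_d(x)h_d(x)=\mathbb E_Z\big[\gamma_Z(x)\,H(S_d(u),M(v,Z))\big],\qquad x=(u,v).\tag{1}$$

**Finitely many values of $Z$.** We use the soft covering argument of Wyner (1975) and Han & Verdú (1993). Put $\Lambda=\sigma^{-d/2}\exp(d^{2/3})$. Since

$$\log\frac{\gamma_Z(X)}{\varphi_d(X)}=\frac{d-r}2\log\frac1\sigma+\frac{|V|^2-|W|^2}2,$$

we have $\gamma_Z(X)>\Lambda\varphi_d(X)$ with probability $o(1)$.

Replace the expectation in Eq. (1) by an average over $\lceil d\Lambda\rceil$ independent samples. The parts of the terms where $\gamma_Z>\Lambda\varphi_d$ contribute $o(1)$ to the expected $L^1$ error. The average of the remaining parts has variance at most $\|H\|_\infty^2\varphi_d(x)^2/d$ at each $x$, so it contributes $O(d^{-1/2})$. Discarding the samples with $|Z|>d$ costs a further $o(1)$ in expectation. Fix samples for which the total error is $o(1)$.

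**Finitely many Gaussians.** Consider one sampled term, in coordinates that make $\gamma_Z$ standard. Because $M$ is affine in $v$, after a rotation the factor $H(S_d,M)$ depends on only $\ell\le r+m$ coordinates. It is bounded, and it is $O(d)$-Lipschitz on the ball of radius $d$.

In these $\ell$ coordinates, convolve the term with $n_{d^{-2}}$. This changes it by $O(\sqrt\ell/d)+o(1)$ in $L^1$ and turns it into a continuous Gaussian mixture. Restrict the mixing measure to the ball of radius $d$ and round it to a grid of spacing $d^{-3}$, at the same order of cost. The result has $d^{O(\ell)}=e^{o(d)}$ Gaussian components. ∎

### B.3 The exact limit and the ring

The function $\mathcal E(F,\sigma)$ is nondecreasing in $\sigma$. In one dimension $\|\sigma\,\partial_\sigma n_\sigma\|_1=\mathbb E|\xi^2-1|=4\varphi(1)<1$, so

$$|\mathcal E(F,\sigma)-\mathcal E(F,\sigma')|\le\tfrac12|\log(\sigma/\sigma')|.\tag{2}$$

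*Proof of Thm. 1.* For part 1, take $\sigma<b^{-2}$, any GMMs $q_d$ with $N_d$ components, and the sets of Lem. B.1. The ratios $p_d/\varphi_d$ are bounded in $L^2(\varphi_d)$ for large $d$, so $p_d(\mathcal B_d)\to0$. For Lipschitz $k:\mathbb R\to[0,1]$, testing against $k(T)\mathbf 1_{\mathcal B_d^c}$ gives

$$\liminf\mathrm{TV}(p_d,q_d)\ge\int kF-\sup_y\mathbb Ek(y+\sigma\xi).$$

This extends to measurable $k:\mathbb R\to[0,1]$. Indeed, replacing $k$ by the Lipschitz function $k*n_\tau$ does not increase the supremum, and $\int(k*n_\tau)F\to\int kF$ as $\tau\to0$.

The densities $\nu*n_\sigma$ form a convex subset of $L^1$. By Hahn–Banach, the supremum of the right-hand side over measurable $k$ equals $\mathcal E(F,\sigma)$. Let $\sigma\uparrow b^{-2}$ and use Eq. (2).

For part 2, take $b^{-2}<\sigma<1$. Apply Lem. B.2 with $r=n=0$, $m=1$, $B_1=I/\sqrt{2d}$, $f_d=p_d/\varphi_d$ and $f=F/\varphi$. Let $G$ be the density of a nearly optimal $\nu$, which we may smooth slightly so that it has one. Normalizing $q_d$ costs at most $\delta$ in $L^1$. Since $\sigma^{-d/2}e^{o(d)}\le N_d$ eventually, we get $\limsup e_{N_d}(p_d)\le\mathcal E(F,\sigma)$. Let $\sigma\downarrow b^{-2}$. ∎

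*Proof of Thm. 2.* The profile of the ring satisfies

$$F(t)=\frac{2\sinh^2(t/10)}{e^{0.02}-1}\varphi(t)\ge0.99\,t^2\varphi(t).$$

Let $\Phi$ be the standard normal distribution function and $A=\{0.8\le|t|\le2.5\}$. From $\int_{-a}^at^2\varphi=2\Phi(a)-1-2a\varphi(a)$ we get $F(A)>0.779$. For $y\ge0$,

$$\Pr(y+\xi\in A)\le\begin{cases}\frac12+\Phi(-1.6)<0.555,&y\le0.8,\\ \Phi(1.3)-\Phi(-0.4)+\Phi(-1.6)<0.614,&0.8\le y\le1.2,\\ 2\Phi(0.85)-1+\Phi(-2)<0.628,&y\ge1.2.\end{cases}$$

The case $y<0$ is symmetric, so $\mathcal E(F,1)>0.15$. By Eq. (2), $\mathcal E(F,1.05^{-2})>0.15-\log1.05>0.1$. Now apply Thm. 1. ∎

### B.4 Lower bounds for $K$ components

**Lemma B.3.** Let $K\ge K_0$, a large absolute constant, and let $\omega=\sqrt K/10$. Let $g_*(t)$ be $\sin(\omega t)$ or $\sin(\omega t)/(\omega t)$. There is a real exponential sum $g$ with $K$ terms such that

$$\|g-g_*\|_{L^4(\varphi)}+\|g-g_*\|_{C^1[-1,1]}\le(2/3)^K .$$

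*Proof.* In both cases $|g_*^{(K)}|\le\omega^K$. The Taylor polynomial $P$ of degree $K-1$ at zero therefore satisfies

$$\|P-g_*\|_{L^4(\varphi)}\le\frac{\omega^K(4K)^{K/2}}{K!}\le(e/5)^K,\qquad\|P-g_*\|_{C^1[-1,1]}\le\frac{2\omega^K}{(K-1)!}.$$

The function $P((e^{at}-1)/a)$ is an exponential sum with $K$ terms. It tends to $P$ in both norms as $a\to0$. ∎

*Proof of Thm. 3.* For $K\ge K_0$, take $g$ from Lem. B.3 with $g_*=\sin(\omega t)$. Near each zero of $g_*$ in $[-\frac12,\frac12]$, the function $g$ has a zero $z$, and $\omega/4\le|g'|\le2\omega$ on $[z,z+1/\omega]$. Also, $\int g^2\varphi$ lies between two positive absolute constants. So there are at least $c\omega$ disjoint intervals $[z,z+1/\omega]$ on which

$$c_1\omega^2(t-z)^2\le F(t)\le C_1\omega^2(t-z)^2,$$

with $c_1,C_1$ absolute. For $2\le K<K_0$, the ring has the same property with $\omega=1$.

Let $q=\nu*n_\sigma$ with $\sigma\le1/(3\omega)$. The function $q(t)e^{t^2/2\sigma^2}$ is a mixture of exponentials and hence log-convex. So for every $\lambda>0$,

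$$q(t)\le\sqrt{e\,q(t-\sigma)\,q(t+\sigma)}\le\lambda^{-1}q(t-\sigma)+\lambda\,q(t+\sigma).$$

Take $\lambda=c_1/(20C_1)$ and $I_j=z+j\sigma+[0,\lambda\sigma]$ for $j=0,1,2$. Integrating over $I_1$ gives $q(I_1)-\lambda^{-1}q(I_0)-\lambda q(I_2)\le0$. In contrast,

$$F(I_1)-\lambda^{-1}F(I_0)-\lambda F(I_2)\ge(c_1\lambda-10C_1\lambda^2)\,\omega^2\sigma^3=\tfrac12c_1\lambda\,\omega^2\sigma^3 .$$

Each zero thus contributes at least $\frac12c_1\lambda^2\omega^2\sigma^3$ to $\|F-q\|_1$. Summing over the zeros and using monotonicity in $\sigma$, we obtain

$$\mathcal E(F,\sigma)\ge c_2\min\{1,(\sigma\sqrt K)^3\}\qquad\text{for all }\sigma>0,\tag{3}$$

with $c_2$ absolute.

Let $\varepsilon\le\varepsilon_0=c_2/2$ and $b=\liminf N_\varepsilon(p_d)^{1/d}$, which we may assume is finite. Thm. 1, applied along a subsequence, gives $\mathcal E(F,b^{-2})\le\varepsilon$. By Eq. (3), $c_2K^{3/2}b^{-6}\le\varepsilon$, which is the claim. ∎

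*Proof of Thm. 4.* For $K<K_0$, both claims are trivial once $C$ is large. Otherwise take $g$ from Lem. B.3 with $g_*=\sin(\omega t)/(\omega t)$. Then $\int g^2\varphi\ge c/\omega$, so $F\le C\omega\,(g_*^2+(g-g_*)^2)\varphi$. It follows that, for all $R>0$,

$$F(|t|>R/\omega)\le C/R+C\omega(4/9)^K,\qquad\int F(t)\log(1+\omega^2t^2)\,dt\le C .$$

Let $\sigma=b^{-2}/2$. Every $\nu*n_\sigma$ gives mass at most $R/(\omega\sigma)$ to $[-R/\omega,R/\omega]$. Choosing $R=\sqrt{\omega\sigma}$ yields $\mathcal E(F,\sigma)\ge1-C/\sqrt{\omega\sigma}$. Thm. 1 now gives the first claim.

For the second, let $k(t)=1/(1+\omega^2t^2)$ and $h=(\omega\sigma)^{-1}+k(T)\mathbf 1_{\mathcal B_d^c}$. Lem. B.1 gives $\limsup\mathbb E_{q_d}h\le3/(\omega\sigma)$. Since $\log h$ is bounded and $p_d(\mathcal B_d)\to0$, we also have $\liminf\mathbb E_{p_d}\log h\ge\int F\log k\ge-C$. We conclude with the variational inequality $\mathrm{KL}(p_d\|q_d)\ge\mathbb E_{p_d}\log h-\log\mathbb E_{q_d}h$. ∎

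### B.5 Deblurring a squared sum of translates

**Lemma B.4.** Let $\psi(t)=\sum_{k=1}^Kv_ke^{-|t-a_k|^2/4}$ on $\mathbb R^m$, with real parameters and $m\le K$. Let $\sigma^2K\le1$. Then $G=\big(\psi^2-\frac{\sigma^2}2\Delta(\psi^2)\big)_+$ satisfies

$$\|\psi^2-G*n_\sigma\|_1\le C(\sigma^2K)^{3/2}\|\psi\|_2^2,$$

where $C$ is absolute.

*Proof.* The case $m=0$ is trivial. Assume $m\ge1$, and normalize so that $\|\psi\|_2=1$.

**A Bernstein inequality.** With the unitary Fourier transform, we claim that

$$\int|y|^{2j}|\hat\psi(y)|^2\,dy\le CK^j\qquad(1\le j\le4).\tag{4}$$

For $m=1$, inequalities of this kind are due to Erdélyi (2006). Along any ray from the origin, the measure $|\hat\psi|^2dy$ is proportional to $|P(r)|^2r^{m-1}e^{-2r^2}dr$, with $P$ as in Thm. A.3. Put $R=\sqrt K$, and let $A^2$ be the mean of $|P|^2$ on $[R,2R]$. The ray has mass at least $A^2R^me^{-8K}$.

On at least half of $[R,2R]$ we have $|P|^2\le2A^2$. Thm. A.3 then gives $|P(r)|\le(Cr/R)^KA$ for $r\ge2R$. Since $2j+m-1\le8K$, a large absolute constant $L$ satisfies

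$$\int_{LR}^\infty r^{2j}|P|^2r^{m-1}e^{-2r^2}dr\le A^2R^{2j+m}\int_L^\infty(Cz)^{2K}z^{8K}e^{-2Kz^2}dz\le K^jA^2R^me^{-8K}.$$

On the rest of the ray, $r^{2j}\le L^{2j}K^j$. Integrating over rays proves Eq. (4).

By Plancherel, Eq. (4) bounds the $L^2$ norms of $\nabla\psi$, $\nabla^2\psi$, $\Delta\psi$, $\nabla\Delta\psi$ and $\Delta^2\psi$ by $CK^{j/2}$, where $j$ is the order of the derivative. Matrices carry the Frobenius norm.

**Signed deblurring.** Let $G_0=\psi^2-\frac{\sigma^2}2\Delta(\psi^2)$. Differentiating $e^{s\Delta}(\psi^2-s\Delta(\psi^2))$ in $s$ gives

$$G_0*n_\sigma-\psi^2=-\int_0^{\sigma^2/2}s\,e^{s\Delta}\Delta^2(\psi^2)\,ds .$$

We have $\Delta^2(\psi^2)=2\psi\Delta^2\psi+8\nabla\psi\cdot\nabla\Delta\psi+2(\Delta\psi)^2+4|\nabla^2\psi|^2$. Cauchy–Schwarz therefore gives $\|G_0*n_\sigma-\psi^2\|_1\le C\sigma^4K^2$.

**The negative part.** Observe that

$$G_0=\psi^2-\sigma^2\psi\Delta\psi-\sigma^2|\nabla\psi|^2\ge\tfrac12\psi^2-\tfrac12\sigma^4(\Delta\psi)^2-\sigma^2|\nabla\psi|^2 .$$

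With $E=\{|\psi|\le2\sigma|\nabla\psi|\}$, this implies

$$\|(G_0)_-\|_1\le C\sigma^4K^2+\sigma^2\int_E|\nabla\psi|^2 .$$

Let $u$ be $\psi$ clipped to the interval $[-2\sigma|\nabla\psi|,2\sigma|\nabla\psi|]$. It is Lipschitz and decays rapidly. Almost everywhere, $\nabla u=\nabla\psi$ on $E$ and $|\nabla u|\le2\sigma|\nabla^2\psi|$ off $E$. The identity $\int\nabla\psi\cdot\nabla u=-\int u\,\Delta\psi$ gives

$$\int_E|\nabla\psi|^2\le2\sigma\int|\nabla\psi|\big(|\Delta\psi|+|\nabla^2\psi|\big)\le C\sigma K^{3/2}.$$

Since $G=G_0+(G_0)_-$ and $\sigma^2K\le1$, the lemma follows. ∎

### B.6 Upper bound for bounded families

*Proof of Thm. 5 for bounded families.* Set $\sigma=c\,\varepsilon^{1/3}K^{-1/2}$, with $c$ small enough that the factor $C(\sigma^2K)^{3/2}$ in Lem. B.4 is at most $\varepsilon/2$. We show that every subsequence has a further subsequence on which $N_\varepsilon(p_d)\le\sigma^{-d/2}e^{o(d)}$. This proves the theorem. We pass to subsequences freely, and $O(\cdot)$ may depend on the family.

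**Grouping the components.** Assume that the weights converge to limits $w_k$, and that all affinities $\int\sqrt{\gamma_{d,j}\gamma_{d,k}}$ converge. Call two components *related* if their limiting affinity is positive.

This is an equivalence relation. To check transitivity, make the middle component $\varphi_d$ by an affine map. The affinity of the other two is then $\mathbb Ee^{(Y+Y')/2}$, where $Y,Y'$ are their log-ratios to $\varphi_d$. It is bounded below by Jensen's inequality and Fact A.2.

For a class $\mathcal A$, let $c_{\mathcal A}=\sum_{k\in\mathcal A}w_k\sqrt{\gamma_{d,k}}$. Products across classes vanish in $L^1$, so $\|p_d-\sum_{\mathcal A}c_{\mathcal A}^2\|_1\to0$. Fix a class and make one of its members $\varphi_d$. Then

$$c_{\mathcal A}^2=\varphi_df_d,\qquad f_d=\Big(\sum\nolimits_{k\in\mathcal A}w_ke^{Y_k/2}\Big)^2,\qquad Y_k=\mathbb EY_k+\langle\beta_k,x\rangle+x^\top Q_kx-\mathrm{tr}\,Q_k,$$

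with $Q_k$ symmetric. By Fact A.2, the $Y_k$ have bounded second moments and $f_d$ is uniformly integrable.

**Splitting the variables.** The matrix $\sum_k(Q_k^2+\beta_k\beta_k^\top)$ has trace $O(1)$. Rotate so that it is diagonal with entries $\alpha_1\ge\alpha_2\ge\cdots$. Then $\alpha_i=O(1/i)$.

Let $\ell=\lfloor\log d\rfloor$. The number of ranges $(\ell^j,\ell^{j+1}]$ with $j\ge1$ and $\ell^{j+1}\le\sqrt d$ tends to infinity. So we can choose one of them, $(r,\ell r]$, with $\sum_{r<i\le\ell r}\alpha_i\to0$. Split $x=(u,v)$ after coordinate $r$.

Column $i$ of $Q_k$ has squared norm at most $\alpha_i$. The columns beyond $\ell r$ form a matrix whose squared operator norm is at most $\alpha_{\ell r}$. The $(u,v)$ block of $Q_k$ has $r$ rows, so its squared Frobenius norm is at most

$$\sum\nolimits_{r<i\le\ell r}\alpha_i+r\,\alpha_{\ell r}\to0 .$$

The $v$-part of $\beta_k$ has norm at most $\sqrt{\alpha_r}\to0$. The same bound holds for the operator norm of the $(v,v)$ block of $Q_k$. Hence

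$$(Y_k)_{k\in\mathcal A}=S_d(U)+T'_d(V)+o_P(1),$$

where $S_d$ collects the constants and the terms in $u$ alone, and $T_d'$ consists of centered quadratic forms with vanishing operator norms.

Along a subsequence, $S_d$ converges in law to some $S$, and $\mathrm{Cov}(T_d')\to JJ^\top$ for a matrix $J$ of full column rank $m\le K$. Put $T_d=(J^\top J)^{-1}J^\top T_d'$, so that $T_d'=JT_d+o_P(1)$. Conditions (a)–(c) of App. B.2 now hold with

$$f(s,t)=\Big(\sum\nolimits_{k\in\mathcal A}w_ke^{(s+Jt)_k/2}\Big)^2 .$$

**Conclusion.** For each $s$, completing the square gives $f(s,\cdot)\varphi_m=\psi_s^2$, with $\psi_s$ as in Lem. B.4. That lemma supplies a jointly measurable $G\ge0$ with

$$\mathbb E\big\|f(S,\cdot)\varphi_m-G(S,\cdot)*n_\sigma\big\|_1\le\frac\varepsilon2\,\mathbb Ef(S,\xi)=\frac\varepsilon2\lim\int c_{\mathcal A}^2 .$$

Apply Lem. B.2 with $\delta=\varepsilon/(4K)$ and sum over the at most $K$ classes. For large $d$, we obtain a non-negative combination of $\sigma^{-d/2}e^{o(d)}$ Gaussians within $\varepsilon$ of $p_d$ in $L^1$. Normalizing at most doubles this error, so the total variation distance is at most $\varepsilon$. ∎

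### B.7 Upper bound for spherical families

*Proof of Thm. 5 for spherical families.* Write $p_d=c_d^2$. We show that, along a subsequence of any given subsequence, $c_d$ is approximated arbitrarily well in $L^2$ by $K$-term combinations with bounded weights. For unit vectors in $L^2$ we have $\mathrm{TV}(c^2,c'^2)\le\|c-c'\|_2$. The result then follows from App. B.6 with error $\varepsilon/2$.

Group the components as in App. B.6, and write $c_d=\sum_{\mathcal A}c_{\mathcal A}$, now with the original weights. Discard classes with $c_{\mathcal A}=0$. Within a class, use a similarity to make one member $\varphi_d$ and to place all means in the first $K$ coordinates. By Fact A.2, the means are bounded and the variances are $1+O(d^{-1/2})$. Therefore

$$c_{\mathcal A}\propto\sqrt{\varphi_d}\;g_d(y),\qquad y=(x_1,\dots,x_K,T(x)),$$

where $g_d$ is a combination of $|\mathcal A|$ exponentials $e^{\langle a,y\rangle}$ with $|a|=O(1)$. Scale it so that $\max_{|y|\le1}|g_d|=1$.

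On every line, $g_d$ solves a monic linear differential equation of order $K$ with bounded constant coefficients. By compactness of the set of coefficients, the derivatives up to order $K$ of such a solution at a point are at most a constant times its maximum within distance one. Applying this at the origin, together with Grönwall's inequality, gives $|g_d(y)|\le e^{O(1+|y|)}$. Applying it at $y$ gives the same bound for $|\nabla g_d(y)|$. So a subsequence of $g_d$ converges locally uniformly to some $g\ne0$.

Under $\varphi_d$, the vector $y$ tends to $\mathcal N(0,I_{K+1})$, and each of its exponential moments is eventually bounded. Thus, for fixed $d_0$,

$$\|\sqrt{\varphi_d}\,g_d(y)\|_2\to\|g\|_{L^2(\varphi_{K+1})}>0,\qquad\|\sqrt{\varphi_d}\,(g_d-g_{d_0})(y)\|_2\to\|g-g_{d_0}\|_{L^2(\varphi_{K+1})}.$$

The last quantity is arbitrarily small for large $d_0$ in the subsequence. The function $\sqrt{\varphi_d}\,g_{d_0}(y)$ is a combination of $|\mathcal A|$ components with bounded weights, all related to the class $\mathcal A$.

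Each $c_{\mathcal A}/\|c_{\mathcal A}\|_2$ is therefore approximated arbitrarily well by such combinations. In particular, these unit vectors are asymptotically orthogonal across classes, so $\sum_{\mathcal A}\|c_{\mathcal A}\|_2^2\to1$. Summing the approximations with the bounded coefficients $\|c_{\mathcal A}\|_2$ and normalizing completes the proof. ∎

## C Additional Related Works

**Expressiveness of squared circuits.** Loconte et al. (2025) and Wang & Van den Broeck (2025) show that monotonic PCs can also be exponentially smaller than squared ones, and they study sums of squares. Leland & Choi (2025) prove an approximate separation between decomposable and deterministic PCs over Boolean variables.

**Approximation by Gaussians.** Rudi & Ciliberto (2021) prove approximation rates for Gaussian PSD models in fixed dimension. Ma et al. (2024) determine how many components are needed to approximate Gaussian location mixtures by finite location mixtures. Erb et al. (2019) and Darrow (2026) treat signed Gaussian sums in the plane and on the line. In our setting the dimension grows, and the approximating mixture has non-negative weights and free covariances.

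**Techniques.** The correction by the Laplacian in Lem. B.4 follows the approach of Kruijer et al. (2010). The additional step here is a dimension-free bound on the negative mass that this correction creates near zeros. Splitting quadratic forms into a few directions and a nearly Gaussian remainder is a standard regularity argument (De et al., 2014), and our grouping of components is a form of the Feldman–Hájek dichotomy. Lem. B.1 is similar in spirit to the theorem of Chakrabarti & Regev (2012) that inner products cannot concentrate on large product sets.
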